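# Robustly Complete Finite-State Abstractions under $\mathcal L^1$ Perturbations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state abstraction of a stochastic control system is robustly complete if it contains all transitions of the system, while each of its own transitions can be realized under a slightly larger perturbation. A theorem of Meng and Liu provides such abstractions for discrete-time systems with locally Lipschitz coefficients, Gaussian noise, compact input set, and a bounded working space with rectangular labels. The larger perturbation is bounded in $\mathcal L^1$ and may be correlated with the noise. We give a short proof that needs only continuous coefficients and integrable noise. The abstraction is the system itself, evaluated at grid points with an intermediate perturbation intensity, and each of the two required relations follows from one triangle inequality. A variant describes the transitions by explicit polytopes. Two examples show that the theorem can fail if the perturbation must be independent of the noise, or if the abstraction must be an interval model.

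## I. INTRODUCTION

Abstraction-based synthesis replaces a continuous-state system by a finite-state model, on which a controller can be sought algorithmically. The model is sound if it includes every transition of the system. Soundness alone gives no information when the search fails, since spurious transitions may be responsible. Robust completeness addresses this by requiring that a slightly more perturbed system can perform every transition of the model.

For stochastic systems, a transition is a probability distribution, and the perturbed system must reproduce the probability of every cell exactly. We show that this requires no estimates on probability measures. It is enough to regard the next state as a random vector and to compare random vectors in $\mathcal L^1$.

### A. Related Work

Liu [3] established robust completeness for non-stochastic systems. The idea of absorbing the discretization error into the gap between two disturbance levels comes from that work, and our proof carries it from $\mathbb R^n$ to $\mathcal L^1$.

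Meng and Liu formulated the stochastic result for verification in [2] and for control in [1]. The main theorem of [1, Section IV] is the subject of this paper, and we know of no other proof of it. Their argument over-approximates sets of Gaussian laws by inclusion functions, covers them by reference Gaussians, and surrounds the discretized references by total variation balls. It then uses a Wasserstein estimate for Gaussians and several conversions between metrics.

The closest construction to ours is that of Gracia, Boskos, Lahijanian, Laurenti and Mazo [4]. They enlarge a nominal interval model by optimal transport balls whose costs are distances between cells. Their Proposition 5.2 is the analogue of the soundness half of our proof, and Corollary III.4 uses the same kind of transport constraint. Comparing systems through a coupling of their noises is standard; see, e.g., [5]. Partitions of the noise space are used in [6], [7].

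Gracia and Lahijanian [8] study a different notion of completeness, namely convergence to optimal satisfaction probabilities over a finite horizon, for systems with bounded transition densities. They find that interval abstractions lack such a guarantee. Proposition IV.2 is a counterpart of that finding for robust completeness.

### B. Contributions

We work throughout with a compact input set, a bounded working space with rectangular labels, continuous coefficients, and integrable noise.

- We prove the main theorem of [1] from uniform continuity and the triangle inequality (Theorem III.1). No result of [1]–[8] is used.
- We keep the theorem constructive by showing that the sets of transition probabilities can be explicit polytopes (Corollary III.4).
- We show by example that one cannot, in general, also demand independent perturbations or interval transition sets (Propositions IV.1 and IV.2).

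The separate results of [1] on policies and satisfaction probabilities are not reproved here.

Section II fixes the setting, Section III contains the proof, and Section IV gives the two examples.

### C. Conventions for Notation

We write $|\cdot|$ for the infinity norm and its induced matrix norm, and $\|Y\|_1=\mathbf E|Y|$ for a random vector $Y$. Diameters and distances to sets refer to $|\cdot|$. A *box* is a nonempty product of bounded intervals, each of which may be open, closed or half-open. The set of Borel probability measures on $S$ is $\mathfrak P(S)$. The $i$th row of a matrix $\Theta$ is $\Theta_i$.

## II. PRELIMINARIES

### A. The Concrete Controlled Markov Systems

Consider
$$
X_{t+1}=f(X_t,u_t)+b(X_t)\mathbf w_t+\vartheta\xi_t ,
$$
with inputs in a nonempty compact set $\mathcal U\subseteq\mathbb R^p$. The maps $f:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ and $b:\mathbb R^n\to\mathbb R^{n\times k}$ are continuous. The $\mathbf w_t$ are independent copies of a random vector $\mathbf w$ with $\|\mathbf w\|_1<\infty$. This includes the locally Lipschitz, Gaussian setting of [1].

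The process is stopped when it leaves a working space $\mathcal W$, and we put $\Delta=\mathbb R^n\setminus\mathcal W$. States carry labels $L:\mathbb R^n\to2^{\mathrm{AP}}$, where $\mathrm{AP}$ is finite. As in [1], the labels are compatible with a rectangular partition.

**Assumption II.1.** The set $\mathcal W$ is a finite disjoint union of boxes, and $L$ is constant on each of these boxes and on $\Delta$.

The unperturbed successor of $x$ under $u$ is the random vector
$$
F(x,u):=f(x,u)+b(x)\mathbf w .
$$
We use the same $\mathbf w$ for all $(x,u)$. Every other random vector below is defined jointly with $\mathbf w$, on a probability space that may carry additional randomness.

**Definition II.2.** An intensity $\vartheta\ge0$ and a perturbation $\xi$ determine the kernel
$$
\mathcal T^u(x,\cdot)=
\begin{cases}
\text{the law of }F(x,u)+\vartheta\xi, & x\in\mathcal W,\\
\delta_x, & x\in\Delta .
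\end{cases}
$$
Given $0\le\vartheta_1<\vartheta_2$, we define two systems.

- The kernels of $\mathbb{XU}_1$ are those with $\vartheta=\vartheta_1$ and $\xi$ a constant vector with $|\xi|\le1$.
- The kernels of $\mathbb{XU}_2$ are those with $\vartheta=\vartheta_2$ and $\xi$ a random vector with $\|\xi\|_1\le1$.

**Remark II.3.** In $\mathbb{XU}_2$, the perturbation may be correlated with the noise of the same time step. The proof in [1] also relies on this, since it treats a whole Wasserstein ball as a set of transitions of $\mathbb{XU}_2$. Proposition IV.1 shows that this convention is necessary.

In [1], mass that leaves $\mathcal W$ is moved to an absorbing boundary representing $\Delta$. This changes no cell probability, so it does not affect the relations below.

### B. Robust Abstractions

A *rectangular partition* consists of disjoint boxes $C_1,\dots,C_N$ with union $\mathcal W$, on each of which $L$ is constant, together with $C_{N+1}=\Delta$. It defines abstract states $\mathcal Q=\{q_1,\dots,q_{N+1}\}$ and the state-level relation $\alpha=\{(x,q_i):x\in C_i\}$.

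A *finite-state system* $\mathbb{IA}$ on this partition has a finite action set $\mathit{Act}$ and, for each action $a$, a nonempty collection $[\![\Theta^a]\!]$ of stochastic matrices on $\mathcal Q$. The state $q_i$ has the label of $C_i$.

**Definition II.4.** Let $\Sigma_\alpha\subseteq\mathfrak P(\mathbb R^n)\times\mathfrak P(\mathcal Q)$. A kernel $\mathcal T^u$ and a matrix $\Theta^a$ *match* at $x\in C_i$ if
$$
(\mathcal T^u(x,\cdot),\Theta_i^a)\in\Sigma_\alpha
\quad\text{and}\quad
\mathcal T^u(x,C_j)=\Theta^a_{ij}\ \text{ for all } j\le N+1 .
$$

1. We write $\mathbb{XU}\preceq_{\Sigma_\alpha}\mathbb{IA}$ if, for every $i$ and $a\in\mathit{Act}$, there is $u\in\mathcal U$ with the following property. For every kernel $\mathcal T^u$ of $\mathbb{XU}$ and every $x\in C_i$, some $\Theta^a\in[\![\Theta^a]\!]$ matches $\mathcal T^u$ at $x$.
2. We write $\mathbb{IA}\preceq_{\Sigma_\alpha^{-1}}\mathbb{XU}$ if, for every $i$ and $u\in\mathcal U$, there is $a\in\mathit{Act}$ with the following property. For every $\Theta^a\in[\![\Theta^a]\!]$ and every $x\in C_i$, some kernel $\mathcal T^u$ of $\mathbb{XU}$ matches $\Theta^a$ at $x$.

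Item 1 is the definition in [1]. Item 2 spells out the converse, which [1] leaves implicit. Its quantifiers over states and transitions are those of [2, Definition 7], and its quantifiers over inputs are those used in the proof in [1].

## III. ROBUST COMPLETENESS OF FINITE-STATE ABSTRACTIONS

### A. Construction of the Abstraction

**Theorem III.1.** *Let $f$ and $b$ be continuous, $\mathbf w$ integrable and $\mathcal U$ compact, and let Assumption II.1 hold. For any $0\le\vartheta_1<\vartheta_2$, there exist a rectangular partition, a relation $\Sigma_\alpha$ and a finite-state system $\mathbb{IA}$ such that the systems of Definition II.2 satisfy*
$$
\mathbb{XU}_1\preceq_{\Sigma_\alpha}\mathbb{IA},
\qquad
\mathbb{IA}\preceq_{\Sigma_\alpha^{-1}}\mathbb{XU}_2 .
\tag{1}
$$

*Proof.* Put $\varepsilon=(\vartheta_2-\vartheta_1)/2$. The maps $f$ and $b$ are uniformly continuous on the compact sets $\overline{\mathcal W}\times\mathcal U$ and $\overline{\mathcal W}$. Hence there is $\eta>0$ such that
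$$
\|F(x,u)-F(x',u')\|_1\le|f(x,u)-f(x',u')|+|b(x)-b(x')|\,\|\mathbf w\|_1\le\varepsilon
\tag{2}
$$
for all $x,x'\in\mathcal W$ and $u,u'\in\mathcal U$ with $|x-x'|\le\eta$ and $|u-u'|\le\eta$.

Subdivide the boxes of Assumption II.1 into boxes $C_1,\dots,C_N$ of diameter at most $\eta$, and pick $x_i\in C_i$. Let $\mathit{Act}\subseteq\mathcal U$ be a finite $\eta$-net of $\mathcal U$. Let $\Sigma_\alpha$ relate each measure $\nu$ to the vector $(\nu(C_j))_{j\le N+1}$.

For a random vector $Y$, write $[Y]=(\mathbf P[Y\in C_j])_{j\le N+1}$. For $i\le N$ and $a\in\mathit{Act}$, define
$$
R_i^a:=\bigl\{[Y]\;:\;\|Y-F(x_i,a)\|_1\le\vartheta_1+\varepsilon\bigr\}.
\tag{3}
$$
Let $[\![\Theta^a]\!]$ consist of all matrices whose $i$th row lies in $R_i^a$ for each $i\le N$ and whose last row is $(0,\dots,0,1)$. The sets (3) are nonempty, so every element of $R_i^a$ is the $i$th row of such a matrix.

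All kernels and matrices match at points of $\Delta$. It remains to treat $i\le N$.

**Step 1: $\mathbb{XU}_1\preceq_{\Sigma_\alpha}\mathbb{IA}$.** Given $a$, take $u=a$. Any transition of $\mathbb{XU}_1$ from $x\in C_i$ is the law of some $Y=F(x,a)+\vartheta_1\xi$. By (2),
$$
\|Y-F(x_i,a)\|_1\le\vartheta_1\|\xi\|_1+\|F(x,a)-F(x_i,a)\|_1\le\vartheta_1+\varepsilon .
$$
Thus $[Y]\in R_i^a$, which gives a matching matrix.

**Step 2: $\mathbb{IA}\preceq_{\Sigma_\alpha^{-1}}\mathbb{XU}_2$.** Given $u$, take $a\in\mathit{Act}$ with $|u-a|\le\eta$. Let $\Theta^a\in[\![\Theta^a]\!]$ and $x\in C_i$. Then $\Theta^a_i=[Y]$ for some $Y$ as in (3). By (2),
$$
\|Y-F(x,u)\|_1\le\|Y-F(x_i,a)\|_1+\|F(x_i,a)-F(x,u)\|_1\le\vartheta_1+2\varepsilon=\vartheta_2 .
$$
Thus $\xi:=(Y-F(x,u))/\vartheta_2$ is an admissible perturbation for $\mathbb{XU}_2$. Since $F(x,u)+\vartheta_2\xi=Y$, its kernel matches $\Theta^a$ at $x$. ∎

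**Remark III.2.** Suppose $f$ and $b$ have Lipschitz constants $K_f$ and $K_b$ on $\overline{\mathcal W}\times\mathcal U$ and $\overline{\mathcal W}$. Then every rectangular partition of mesh at most $\eta$ and every finite $\eta$-net of inputs will do, provided
$$
2\,(K_f+K_b\|\mathbf w\|_1)\,\eta\le\vartheta_2-\vartheta_1 .
$$
Also, Step 1 uses only $\|\xi\|_1\le1$. The theorem therefore remains true when $\mathbb{XU}_1$ has random $\mathcal L^1$-bounded perturbations.

**Remark III.3.** The argument in [1] identifies the Wasserstein distance on $\mathcal Q$ with half the total variation distance. That identity holds for the $0$–$1$ metric, whereas the neighbouring estimates use the norm of $\mathbb R^n$. For the norm, point masses a distance $\eta$ apart have Wasserstein distance $\eta$ and total variation distance $2$. The proof above needs no such conversion.

### B. A Finite Description of the Transitions

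Theorem III.1 is now proved. For computation, one also wants the rows to be specified by finitely many numbers. It suffices to replace the centre $F(x_i,a)$ in (3) by a random vector with finitely many values.

Choose $\eta$, the cells, the points $x_i$ and $\mathit{Act}$ as above, this time with $\varepsilon=(\vartheta_2-\vartheta_1)/5$. Simple functions are dense in $\mathcal L^1$. So for each $i\le N$ and $a\in\mathit{Act}$, there is a finitely valued Borel function $Z$ of $\mathbf w$ with
$$
\|Z-F(x_i,a)\|_1\le\varepsilon .
\tag{4}
$$
Let $z_1,\dots,z_m$ be the values that $Z$ takes with positive probability, and put $p_l=\mathbf P[Z=z_l]$. Let $P_i^a$ be the polytope of vectors $(\sum_l\pi_{lj})_{j\le N+1}$, where
$$
\pi_{lj}\ge0,\qquad
\sum_j\pi_{lj}=p_l,\qquad
\sum_{l,j}\pi_{lj}\operatorname{dist}(z_l,C_j)\le\vartheta_1+2\varepsilon .
\tag{5}
$$

**Corollary III.4.** *Under the hypotheses of Theorem III.1, the finite-state system with row sets $P_i^a$ in place of $R_i^a$ satisfies (1).*

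*Proof.* By (2) and (4), $\|Z-F(x,u)\|_1\le2\varepsilon$ whenever $x\in C_i$ and $|u-a|\le\eta$.

For Step 1, let $Y=F(x,a)+\vartheta_1\xi$ and set $\pi_{lj}=\mathbf P[Z=z_l,\ Y\in C_j]$. The last sum in (5) is at most $\|Y-Z\|_1\le\vartheta_1+2\varepsilon$. Hence $[Y]\in P_i^a$, and in particular $P_i^a$ is nonempty.

For Step 2, let $\pi$ satisfy (5). Pick $y_{lj}\in C_j$ with $|y_{lj}-z_l|\le\operatorname{dist}(z_l,C_j)+\varepsilon$. Draw $\mathbf w$ and, if $Z=z_l$, set $Y=y_{lj}$ with probability $\pi_{lj}/p_l$. Then $[Y]=(\sum_l\pi_{lj})_j$ and $\|Y-Z\|_1\le\vartheta_1+3\varepsilon$. Therefore $\|Y-F(x,u)\|_1\le\vartheta_1+5\varepsilon=\vartheta_2$, and we conclude as before. ∎

**Remark III.5.** For standard Gaussian noise, $Z$ can be written down directly. Let $\hat{\mathbf w}$ be $\mathbf w$ rounded to the grid $h\mathbb Z^k$ when $|\mathbf w|\le M$, and zero otherwise. Then
$$
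\|\mathbf w-\hat{\mathbf w}\|_1\le h+\mathbf E|\mathbf w|^2/M\le h+k/M .
$$
Thus $Z=f(x_i,a)+b(x_i)\hat{\mathbf w}$ satisfies (4) once $|b(x_i)|(h+k/M)\le\varepsilon$. The data in (5) then come from the values of $f$ and $b$ at grid points, one table of noise probabilities, and distances from points to cells.

## IV. A DISCUSSION ON INDEPENDENT PERTURBATIONS AND INTERVAL MODELS

We now examine two stronger readings of the theorem and show that both are false within the model class of [1]. Nothing in Section III depends on these examples. In both, $\mathbf w$ is a scalar standard Gaussian and $\mathcal U$ is a single point, which we omit from the notation.

### A. Perturbations Independent of the Noise

**Proposition IV.1.** *Let $\mathcal W=[1,2]$, $f\equiv3/2$ and $b(x)=x$. If the perturbation in $\mathbb{XU}_2$ is required to be independent of $\mathbf w$, then no finite-state system satisfies (1), for any $0\le\vartheta_1<\vartheta_2$.*

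*Proof.* Suppose (1) holds. Some cell $C_i\subseteq\mathcal W$ contains two points $x'<x$. Let $a$ be the action that the second relation assigns to this cell. The function $g(s)=\mathbf P[|s\mathbf w|\le1/2]$ is strictly decreasing on $[1,2]$. The first relation, at $x'$ with $\xi=0$, gives an $i$th row for $a$ that assigns total mass $g(x')$ to $\mathcal W$.

Now start $\mathbb{XU}_2$ at $x$ and condition on $\xi$. The successor lies in $\mathcal W$ exactly when $x\mathbf w$ lies in a certain interval of length one. Among such intervals, the centred one has the largest Gaussian mass. So $\mathcal W$ receives mass at most $g(x)<g(x')$, and the row cannot be matched at $x$. ∎

### B. Interval Models

A bounded-parameter Markov decision process (BMDP) is a finite-state system in which $[\![\Theta^a]\!]$ consists of all stochastic matrices between entrywise bounds $\check\Theta^a$ and $\hat\Theta^a$. The abstraction in [1] is called a BMDP. However, the theorem there asks only for a finite-state system, and its proof builds unions of total variation balls. The next example, which has rank-one noise, shows that the distinction matters.

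**Proposition IV.2.** *Let $\mathcal W=[-2,2]^2$, $f(x)=\bigl(0,(x^{(1)}-x^{(2)})/2\bigr)$ and $b\equiv(1,0)^T$. Give distinct labels to the four quadrants formed from $[-2,0)$ and $[0,2]$. If $0\le\vartheta_1<\vartheta_2\le1/10$, then no BMDP on a rectangular partition satisfies (1).*

*Proof.* Suppose one does. Some cell $C_i\subseteq\mathcal W$ contains diagonal points $(s,s)$ and $(t,t)$ with $s<t$. Being a box, it also contains $(t,s)$ and $(s,t)$. Let $a$ be the action that the second relation assigns to this cell, and put $h=(t-s)/2\in(0,2]$.

By the first relation with $\xi=0$, both vectors $\mu^\pm=[(\mathbf w,\pm h)]$ are admissible $i$th rows for $a$. Within $\mathcal W$, the row $\mu^+$ charges only cells in the upper quadrants, and $\mu^-$ only cells in the lower ones. Hence
$$
\check\Theta^a_{ij}\le0,\qquad \hat\Theta^a_{ij}\ge\mu_j^++\mu_j^-\qquad(j\le N).
$$

Let $H=[-2,0)\times[-2,2]$. Define $\mu_j=0$ for cells in $H$, $\mu_j=\mu_j^++\mu_j^-$ for cells in $\mathcal W\setminus H$, and $\mu_{N+1}=\mu^+_{N+1}$. These entries respect the bounds, and their sum is
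$$
2\,\mathbf P[0\le\mathbf w\le2]+\mathbf P[|\mathbf w|>2]=1 .
$$
So $\mu$ is also an admissible $i$th row.

The second relation at $(s,s)$ now gives a random vector $Y$ with $\mathbf P[Y\in H]=0$ and $\|Y-(\mathbf w,0)\|_1\le\vartheta_2$. When $-3/2\le\mathbf w\le-1/2$, the point $(\mathbf w,0)$ is at distance at least $1/2$ from the complement of $H$. Consequently
$$
\vartheta_2\ge\tfrac12\,\mathbf P[-3/2\le\mathbf w\le-1/2]>0.12,
$$
a contradiction. ∎

## V. CONCLUSION

The robust completeness theorem of Meng and Liu follows from the uniform continuity of the successor $F(x,u)$ as a map into $\mathcal L^1$. A ball of intermediate radius around the successor of a grid point contains the smaller perturbation ball of every nearby state and input, and lies inside the larger one. Passing to cell probabilities gives both abstraction relations, and a finitely valued centre turns the row sets into polytopes. We have not tried to minimize the size of these polytopes, which would matter in an implementation.
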